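# Multilevel Particle MCMC Can Mix the Prior into the Posterior: Counterexamples for McKean–Vlasov SDEs with Cubic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel particle Markov chain Monte Carlo (PMCMC) estimator of Ning and Wu (2026) has mean square error $O(\varepsilon^2)$ for partially observed McKean–Vlasov SDEs with bounded smooth coefficients. We show that under a cubic drift it can be inconsistent, even for bounded test functions and in models where single-level PMCMC converges at a polynomial rate. Our models are scalar and uniformly elliptic, and their diffusion coefficient depends on the second moment of the law. The observation density is bounded above and below and is uninformative at infinity, and the Markov chains are uniformly ergodic. For leading drift $-\lambda x^3$ with $\lambda\ge4$ and noise growing like $x^2$, the average of the estimator over a geometric sequence of tolerances converges to a mixture of posterior and prior in which the prior has weight exactly $1/(2\lambda+2)$. Inconsistency also occurs with state-independent noise and a standard Gaussian initial law. In both settings we find, up to constants, the number of particles at which the Euler particle system explodes. For one observation and a parameter that enters only the observation density, we characterize the consistent non-increasing particle allocations, under mild growth conditions.

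**Keywords:** Bayesian estimation, Euler scheme, multilevel Monte Carlo, particle corruption, superlinear coefficients.

## 1 Introduction

Section 1.1 explains the problem and reviews earlier work, Section 1.2 describes the results, and Section 1.3 outlines the paper.

### 1.1 Background and Motivation

The likelihood of a partially observed McKean–Vlasov SDE involves the unknown law of the signal. Jasra and Wu (2025) and Ning and Wu (2026) replace this law by a cloud of $N$ Euler particles with step $\Delta_l=2^{-l}$, and sample the resulting posterior by PMCMC (Andrieu et al., 2010). Building on Giles (2008) and Jasra et al. (2018), they combine several levels $l$, with the largest clouds on the coarsest grids. Ning and Wu allow a law-dependent diffusion coefficient and obtain mean square error $O(\varepsilon^2)$ at cost $O(\varepsilon^{-6})$, against $O(\varepsilon^{-7})$ for one level. Their theorem needs bounded coefficients and kernels. Their numerical example has a cubic drift and a Gaussian initial law, which suggests that boundedness might be only a convenience.

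There is a good reason to expect this. Euler moments diverge under superlinear growth (Hutzenthaler et al., 2011), but only because of rare trajectories; see also Milstein and Tretyakov (2005) and Johnston (2026). The closest earlier result is that of Hutzenthaler et al. (2013). They prove that multilevel Monte Carlo diverges for the random ODE $dX=-X^5dt$, with a Gaussian initial value and the unbounded test function $x^2$. That mechanism is absent from the Bayesian problem, where every averaged quantity is bounded.

Interaction supplies another mechanism. Dos Reis et al. (2022) showed numerically that one exploding particle can ruin a whole cloud, and called this *particle corruption*. Cui et al. (2024) prove a failure of mean-square stability in an example. Separately, Szpruch et al. (2019) note that multilevel sums need not telescope when the particle number changes with the level. Two questions follow.

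- At what number of particles does corruption begin, for a given time step?
- Does multilevel PMCMC remain consistent, and if not, what does it estimate?

### 1.2 Our Contributions

We answer both questions for two families of scalar models with leading drift $-\lambda x^3$ and law-dependent diffusion. Throughout, the observation density is bounded above and below and is uninformative at infinity, and the Markov chains are uniformly ergodic.

First, we show that the cloud survives with probability $e^{-Nq_l}+o(1)$ as $l$ and $N\Delta_l$ tend to infinity, and we determine $q_l$ up to constants. With noise growing like $x^2$ and $\lambda\ge4$, it is of order $\Delta_l^{\lambda+1/2}$. Below the threshold $N\asymp1/q_l$ the approximate posterior is close to the true one, and above it the approximate posterior is close to the prior. We know of no earlier sharp threshold for particle corruption.

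Second, we show that the estimator of Ning and Wu is inconsistent whenever the test function has different prior and posterior means. Its variance tends to zero, and the single-level estimator converges. The key is an identity: the biases at successive tolerances add up to the number of corrupted levels times the difference of the two means, with a bounded remainder. For quadratic noise this gives the exact weight $1/(2\lambda+2)$.

Third, we give consistent particle allocations. For one observation and a parameter in the observation density, we give a necessary and sufficient condition for consistency among the admissible allocations of Section 3.2.

These results limit the extension of Ning and Wu's theorem and do not contradict it. They also do not cover their neuron model, which interacts through a gating variable and has a Gaussian observation density.

### 1.3 Organization of the Paper

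Section 2 defines the models and Section 3 recalls the estimators. Section 4 states the results, Section 5 gives an explicit example, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Model Formulation

Section 2.1 gives the continuous-time model and Section 2.2 its particle discretization.

### 2.1 Partially Observed McKean–Vlasov SDEs

For $\theta\in\Theta$, consider
$$dX_t=a_\theta(X_t)\,dt+\big(1+\mathbb EX_t^2+\kappa X_t^4\big)^{1/2}dW_t,\qquad a_\theta(x)=\alpha_\theta(x)-\lambda x^3,\tag{2.1}$$
where $\alpha_\theta$ is Lipschitz. This has the form used by Ning and Wu, with diffusion kernel $\zeta_2(x,z)=z^2$. We treat two settings, each with a scale $\omega_l$.

- **(Q) Quadratic noise.** Here $\kappa=1$, $\lambda\ge4$ and $X_0=x_0$ is fixed. Put $p=\lambda+\frac12$ and $\omega_l=\Delta_l^{p}$.
- **(G) Gaussian start.** Here $\kappa=0$, $\lambda>0$ and $X_0\sim\mathcal N(0,1)$. Put $\omega_l=\mathbb P\big(X_0^2>2/(\lambda\Delta_l)\big)$.

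Setting (G) includes the FitzHugh–Nagumo type drift $I+x-x^3/3$. Well-posedness is checked in Section S.3.

Data $y_1,\dots,y_T$ are observed at integer times with density $g_\theta(X_t,y_t)$. Given a prior $\nu$ and a bounded measurable $\varphi:\Theta\to\mathbb R$, the goal is
$$\pi(\varphi)=\frac{\nu(\varphi Z)}{\nu(Z)},\qquad Z(\theta)=\mathbb E\prod_{t=1}^Tg_\theta(X_t,y_t).$$

### 2.2 Time Discretization

Write $\Delta=\Delta_l$, $n=1/\Delta$, and
$$b(x,s)=(s^2+\kappa x^4)^{1/2},\qquad \Phi(x,s,\xi)=x+\Delta a_\theta(x)+\sqrt\Delta\,b(x,s)\xi .$$
With independent initial values distributed as $X_0$ and independent standard normals $\xi_k^i$, let
$$X^i_{k+1}=\Phi(X^i_k,s_k,\xi^i_{k+1})\quad(0\le i\le N),\qquad s_k^2=1+\frac1N\sum_{i=1}^N(X_k^i)^2.$$
Particles $1,\dots,N$ form the cloud, and $X^0$ is the observed signal. The parameter marginal of Ning and Wu's approximate posterior is
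$$\pi^{l,N}(\varphi)=\frac{\nu(\varphi Z_{l,N})}{\nu(Z_{l,N})},\qquad Z_{l,N}(\theta)=\mathbb E\prod_{t=1}^Tg_\theta(X^0_{tn},y_t).$$
The *explosion time* of the cloud is $\rho=\min\{k:\max_{1\le i\le N}|X_k^i|>n\}$.

## 3 Methodology

We recall the two estimators from Section 3 of Ning and Wu (2026).

### 3.1 Single-level PMCMC Algorithm

Each iteration proposes a parameter, simulates a fresh cloud, and runs a particle filter given that cloud. The filter's estimate of $Z_{l,N}$ is unbiased and is used in a Metropolis–Hastings step. The stationary parameter law is therefore $\pi^{l,N}$. The estimator averages $\varphi$ over iterations $0,\dots,K$.

### 3.2 Multilevel PMCMC Algorithm

A *design* consists of levels $l_\star\le L$, cloud sizes $N_{l_\star}\ge\dots\ge N_L$ and run lengths $K_{l_\star},\dots,K_L$. The single-level algorithm is run at level $l_\star$.

For each $l>l_\star$, another chain couples levels $l$ and $l-1$, both with $N_l$ particles. It uses the potential $H_t=\frac12\{g_\theta(x_t,y_t)+g_\theta(x_t',y_t)\}$, where $x$ and $x'$ are the fine and coarse signals. Two self-normalized averages of $\varphi$ are formed, with weights $\prod_t g_\theta(x_t,y_t)/H_t$ and $\prod_t g_\theta(x_t',y_t)/H_t$. The corresponding ratios of stationary means are $\pi^{l,N_l}(\varphi)$ and $\pi^{l-1,N_l}(\varphi)$. Adding the differences to the base estimate gives $\widehat\pi(\varphi)$, whose target is
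$$\mathcal T=\pi^{l_\star,N_{l_\star}}(\varphi)+\sum_{l=l_\star+1}^L\big\{\pi^{l,N_l}(\varphi)-\pi^{l-1,N_l}(\varphi)\big\}.\tag{3.1}$$

Fix $l_\star$ and $\gamma\in(0,1)$. We write $\widehat\pi_\varepsilon$ for the estimator with
$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad N_l=\lceil\varepsilon^{-2}\Delta_l^\gamma\rceil,\qquad K_l=\lceil\varepsilon^{-2}\Delta_l^{6/7}\rceil.\tag{3.2}$$
Ning and Wu take $\gamma=\frac12$.

More generally, call a sequence of designs *admissible* if $L\to\infty$, $N_L\Delta_L\to\infty$ and $\sum_lK_l^{-1/2}\to0$. The base level may vary along the sequence. The designs (3.2) are admissible.

## 4 Theoretical Results

We use three assumptions, stated precisely in Section S.1:

- (B1) $\alpha_\theta$ is Lipschitz, uniformly in $\theta$.
- (B2) $g_\theta$ is Lipschitz, is bounded above and below, and approaches a parameter-free limit $g_\infty$ as $|x|\to\infty$.
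- (B3) The chains are stationary and uniformly minorized, as in Ning and Wu.

Put $Z_\infty=\prod_tg_\infty(y_t)$. The positive constants $c,C$ do not depend on $\theta$, $l$, $N$ or the design, except through the fixed $l_\star,\gamma$ in (3.2).

### 4.1 Main Results

**Theorem 4.1 (Threshold for Particle Corruption).** *Assume (Q) or (G), and (B1)–(B2). There are numbers $q_l=q_l(\theta)$, with $c\omega_l\le q_l\le C\omega_l$ for large $l$, such that*
$$\mathbb P(\rho>n)-e^{-Nq_l}\to0\qquad\text{as }l\to\infty,\ N\Delta_l\to\infty .$$
*In the same limit, $\pi^{l,N}$ converges in total variation to $\pi$ if $N\omega_l\to0$, and to the prior $\nu$ if $N\omega_l\to\infty$.*

**Theorem 4.2 (Inconsistency of Multilevel PMCMC).** *Assume (B1)–(B3) and use the design (3.2).*

*(a) In setting (Q), let $\varepsilon_m=2^{-\gamma m/2}$. For all large $m$ and all $J\ge1$,*
$$\Big\|\frac1J\sum_{j=1}^J\widehat\pi_{\varepsilon_{m+j}}(\varphi)-\frac{p\,\pi(\varphi)+\gamma\,\nu(\varphi)}{p+\gamma}\Big\|_2\le\frac CJ.$$
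*For $\gamma=\frac12$, the weight of the prior is $1/(2\lambda+2)$.*

*(b) In both settings, $\operatorname{Var}\widehat\pi_\varepsilon(\varphi)\le C\varepsilon^{8/7}$. If $\pi(\varphi)\ne\nu(\varphi)$, then $\widehat\pi_\varepsilon(\varphi)$ does not converge in probability to $\pi(\varphi)$ as $\varepsilon\to0$.*

**Theorem 4.3 (Consistent Designs).** *Assume (Q) or (G), and (B1)–(B3).*

*(a) For any design, let $l_1$ be the last level with $N_{l_1}=N_{l_\star}$. Then*
$$\|\widehat\pi(\varphi)-\pi(\varphi)\|_2\le C\Big(N_{l_1}\omega_{l_1}+\Delta_{l_1}^{1/4}+\frac1{N_L\Delta_L}+\sum_lK_l^{-1/2}\Big).$$

*(b) Suppose also that $T=1$ and that $\alpha_\theta$ does not depend on $\theta$. Put $N_{L+1}=0$ and*
$$\Psi(z)=\frac{(1-e^{-z})Z_\infty}{(1-e^{-z})Z_\infty+e^{-z}\nu(Z)},\qquad w=\sum_{l=l_\star}^L\{\Psi(N_lq_l)-\Psi(N_{l+1}q_l)\}.$$
*Along every admissible sequence,*
$$\|\widehat\pi(\varphi)-(1-w)\pi(\varphi)-w\,\nu(\varphi)\|_2\to0.$$
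*If $\pi(\varphi)\neq\nu(\varphi)$, the estimator is consistent along that sequence if and only if*
$$\sum_{l=l_\star}^L\big(e^{-N_{l+1}\omega_l}-e^{-N_l\omega_l}\big)\to0.\tag{4.1}$$

Part (a) covers the single-level method with $l_\star=L=\lceil\log_2(1/\varepsilon)\rceil$ and $N=K=\lceil\varepsilon^{-2}\rceil$. Its error is $O(\varepsilon^{1/4})$, an exponent we have not tried to optimize. The failure in Theorem 4.2 is therefore caused by the multilevel construction. Condition (4.1) locates it: the cloud size must be nearly constant across the levels where $N_l\omega_l$ passes through order one.

## 5 An Explicit Example

Take $T=1$, $X_0=0$ and
$$dX_t=-4X_t^3\,dt+(1+\mathbb EX_t^2+X_t^4)^{1/2}dW_t.$$
Let $\nu$ be uniform on $[0,1]$, and let $g_\theta(x,y)=\frac12+\frac14\theta ye^{-x^2}$ for $y\in[-1,1]$. Observe $y_1=1$, take $\varphi(\theta)=\theta$, and propose parameters from the prior. Ning and Wu's assumptions on ellipticity, the observation density, the test function and the chains all hold. Only their boundedness conditions on the coefficients, the kernel and their derivatives fail.

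With $h=\mathbb Ee^{-X_1^2}>0$, the prior mean is $\frac12$ and the posterior mean is $\frac12+\frac h{24+6h}$. For $\gamma=\frac12$, the averages in Theorem 4.2(a) converge to
$$\frac12+\frac9{10}\cdot\frac h{24+6h}.$$
Thus one tenth of the update from prior to posterior is lost.

For every small $\varepsilon$, some level has $N_l\omega_l\in[1,C]$ and $N_{l+1}/N_l$ close to $2^{-1/2}$. So (4.1) fails along every sequence $\varepsilon\to0$, and the mean square error stays bounded away from zero. If the base level may grow, the same argument shows that consistency holds exactly when $N_{l_\star}\omega_{l_\star}\to0$, that is, when $\Delta_{l_\star}=o(\varepsilon^{2/5})$.

## 6 Conclusion

Placing the largest clouds on the coarsest grids saves work when the coefficients are bounded. In the models studied here it creates a bias that longer chains and smaller tolerances do not remove. Equal cloud sizes on the coarse levels, or a growing base level, restore consistency.

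We have not treated Gaussian observation densities, which give an exploded cloud almost no weight. The combination of state-independent noise and a fixed initial value also remains open.

## S Supplementary Materials

### S.1 Regularity Assumptions

All functions are jointly measurable in $(\theta,x)$. The following bounds hold for all $\theta,x,x'$ and $t\le T$.

**(B1)** $|\alpha_\theta(0)|\le C$ and $|\alpha_\theta(x)-\alpha_\theta(x')|\le C|x-x'|$.

**(B2)** $c\le g_\theta(x,y_t)\le C$ and $|g_\theta(x,y_t)-g_\theta(x',y_t)|\le C|x-x'|$. There are numbers $g_\infty(y_t)$ with $|g_\theta(x,y_t)-g_\infty(y_t)|\le C/(1+|x|)$.

**(B3)** Each chain starts from its stationary law and satisfies a one-step minorization on the whole space, with a constant independent of $l$ and $N$.

The minorization holds, for any number of filter particles, if parameters are proposed from the prior. The chain is then an independence sampler, and (B2) bounds its acceptance probability below.

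### S.2 Proofs of Theorems 4.1–4.3

The theorems rest on the following proposition, proved in Section S.3. Write $P_{l,N}=\mathbb P(\rho>n)$.

**Proposition S.1.** *Assume (Q) or (G), and (B1)–(B2). There are $q_l>0$, depending on $\theta$ only through $\alpha_\theta$, with $c\omega_l\le q_l\le C\omega_l$ for large $l$, such that:*

1. $1-P_{l,N}+|Z_{l,N}-Z|\le C\{N\omega_l+\Delta_l^{1/4}+(N\Delta_l)^{-1}\}$.
2. $P_{l,N}+|Z_{l,N}-Z_\infty|\le C\{e^{-cN\omega_l}+\Delta_l^{1/5}\}$.
3. *Fix $A>1$. As $l\to\infty$, uniformly in $\theta$ and $N\omega_l\in[1/A,A]$, we have $P_{l,N}=e^{-Nq_l}+o(1)$. If $T=1$, then also $Z_{l,N}=Z_\infty+e^{-Nq_l}(Z-Z_\infty)+o(1)$.*
4. *For fixed $l$ and $\theta$, $Z_{l,N}$ converges as $N\to\infty$.*

All likelihoods lie between two positive constants, so these estimates pass to posterior expectations. Theorem 4.1 follows from parts 1–3 by passing to subsequences on which $N\omega_l$ converges in $[0,\infty]$.

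*Proof of Theorems 4.2 and 4.3.* There are six steps. Put
$$\Lambda=\nu(\varphi)-\pi(\varphi),\qquad \mathcal E(l,N)=\pi^{l,N}(\varphi)-\pi(\varphi),\qquad\mathcal E(l,0)=0.$$
The sequence $\omega_l$ decreases, with $\omega_{l+1}\le\omega_l/2$ for large $l$. Also $\sum_l(N_l\Delta_l)^{-1}\le2/(N_L\Delta_L)$.

**Step 1: Sampling Error.** Each term of $\widehat\pi(\varphi)$ is a ratio of ergodic averages of uniformly bounded functions, with denominator bounded below by (B2). By (B3), autocovariances decay geometrically at a uniform rate. Hence
$$\|\widehat\pi(\varphi)-\mathcal T\|_2\le C\sum_lK_l^{-1/2}.\tag{S.1}$$
For (3.2) this is $O(\varepsilon^{4/7})$, which gives the variance bound. With $N_{L+1}=0$, regrouping (3.1) gives
$$\mathcal T-\pi(\varphi)=\sum_{l=l_\star}^L\{\mathcal E(l,N_l)-\mathcal E(l,N_{l+1})\}.\tag{S.2}$$
The terms with $l<l_1$ vanish. Applying Proposition S.1(1) to the others proves Theorem 4.3(a).

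**Step 2: Telescoping over Tolerances.** At tolerance $\varepsilon_m=2^{-\gamma m/2}$, the design (3.2) has finest level $L_m=\lceil\gamma m/2\rceil$ and sizes $N_l=\mathsf N(m-l)$, where $\mathsf N(j)=\lceil2^{\gamma j}\rceil$. Thus $N_{l+1}$ at index $m$ equals $N_l$ at index $m-1$. Let $\mathcal T_m$ be the target, and put
$$\Sigma_m=\sum_{l=l_\star}^{L_m}\mathcal E\big(l,\mathsf N(m-l)\big).$$
By (S.2),
$$\mathcal T_m-\pi(\varphi)=\Sigma_m-\Sigma_{m-1}+O(2^{-cm}).\tag{S.3}$$
Indeed, the remainder is either zero or the last term of $\Sigma_{m-1}$. That term has $N\asymp\Delta_l^{\gamma-2}$, so Proposition S.1(1) bounds it as stated.

**Step 3: Setting (Q).** Apply Proposition S.1(1) to the levels with $N_l\omega_l<1$, and part 2 to the others. The errors are summable over levels, so
$$\Sigma_m=\Lambda\cdot\#\{l_\star\le l\le L_m:\mathsf N(m-l)\,\omega_l\ge1\}+O(1)=\frac{\gamma m}{p+\gamma}\Lambda+O(1).$$
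Sum (S.3) from $m+1$ to $m+J$ and use (S.1), whose errors are summable in $m$. This proves Theorem 4.2(a). It also gives $\limsup_m|\mathcal T_m-\pi(\varphi)|>0$ when $\Lambda\ne0$. By (S.1), part (b) follows in this setting.

**Step 4: Setting (G).** Fix $A>1$. For a large level $l'$, let $m$ be the largest integer with $\mathsf N(m-l')\omega_{l'}\le1/A$. This product is at least $c/A$, and $m\asymp2^{l'}$, so $l'<L_m$. There is $J=J(A)$ with $A\le\mathsf N(m+J-l')\omega_{l'}\le C_A$.

Fix $l_0$ and let $l'\to\infty$. Since $\omega_{l+1}/\omega_l\to0$, Proposition S.1 gives the following contributions to $\Sigma_{m+J}-\Sigma_m$.

- Levels $l>l'$ contribute $o(1)$, by part 1.
- Level $l'$ contributes $\Lambda+O(1/A)+o(1)$, by parts 1 and 2.
- Levels $l_0\le l<l'$ contribute $O(2^{-l_0/5})+o(1)$, by part 2.
- Levels $l<l_0$ contribute $o(1)$, by part 4.

If $\Lambda\neq0$, choose $A$ and $l_0$ large. Then (S.3) gives $\limsup_m|\mathcal T_m-\pi(\varphi)|\ge|\Lambda|/(2J)$. This completes Theorem 4.2.

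**Step 5: General Designs.** Under the hypotheses of Theorem 4.3(b), put $\mathcal R(l,N)=\mathcal E(l,N)-\Lambda\Psi(Nq_l)$. By (S.1) and (S.2), the first claim reduces to
$$\sum_l\{\mathcal R(l,N_l)-\mathcal R(l,N_{l+1})\}\to0.$$
Fix $A>2$ and a large $l_0$. The differences with $l<l_0$ tend to zero by part 4 of the proposition. For $l\ge l_0$, both $N_l\omega_l$ and $N_{l+1}\omega_l$ at least halve from one level to the next. We have $\Psi(z)\le Cz$ and $1-\Psi(z)\le Ce^{-z}$. By parts 1 and 2, the terms $|\mathcal R(l,N)|$ with $N\omega_l\notin[1/A,A]$ therefore total at most
$$C\{A^{-1}+2^{-l_0/5}+(N_L\Delta_L)^{-1}\}.$$
At most $C\log A$ terms remain, and by part 3 they tend to zero uniformly as $l_0\to\infty$. Take the limit along the designs, then let $l_0\to\infty$, and then $A\to\infty$.

**Step 6: The Criterion.** Let $I$ be the union of the disjoint intervals $[N_{l+1}\omega_l,N_l\omega_l)$. The sum in (4.1) is $\int_Ie^{-z}dz$. Since $\Psi'(z)\asymp e^{-z}$ and $q_l\asymp\omega_l$,
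$$c\int_Ie^{-Cz}dz\le w\le C\int_Ie^{-cz}dz.$$
Each of these integrals tends to zero exactly when the length of $I\cap[0,A]$ does so for every $A$. Hence $w\to0$ is equivalent to (4.1). ∎

### S.3 Technical Proofs

Fix $\theta$, write $a=a_\theta$, and take $l$ large. Time indices are at most $\bar n=2nT$, and $\mathcal F_k$ is the natural filtration. In setting (G), put $p=7$. In both settings, put $r=2p\ge9$. For a state $x$, write $u=\sqrt\Delta\,x$. Let $R=\delta\sqrt n$, where $\delta\le1$ is a constant small enough for (S.4), (S.6) and (S.7) below.

**Monotonicity.** If $12\lambda\delta^2\le1$, then for $|x|,|y|\le R$ and $s,s'\ge0$,
$$2(x-y)\{a(x)-a(y)\}+2\Delta\{a(x)-a(y)\}^2+2\{b(x,s)-b(y,s')\}^2\le C(x-y)^2+2(s-s')^2.\tag{S.4}$$
To see this, put $Q=x^2+xy+y^2\ge\frac34(x+y)^2$. The three terms contribute at most $-2\lambda Q$, $12\lambda^2\delta^2Q$ and $\frac83\kappa Q$ to the coefficient of $(x-y)^2$, apart from a constant. These contributions have non-positive sum. Without its second term, (S.4) holds for all $x,y$.

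**Well-posedness.** For a bounded measurable $s(\cdot)\ge1$, the SDE with coefficients $a(x)$ and $b(x,s(t))$ is locally Lipschitz. Its generator maps $|x|^r$ to a function bounded above by $C(1+|x|^r)$. It therefore has a unique global solution, with $r$th moments bounded on $[0,2T]$.

By (S.4), two such solutions satisfy $\mathbb E(X_t-X_t')^2\le C\int_0^t(s-s')^2$. Picard iteration then gives a unique bounded fixed point $s(t)^2=1+\mathbb EX_t^2$, which solves (2.1). Taking $y=s'=0$ in (S.4) shows that the bounds are uniform in $\theta$.

**The reference chain.** For a sequence $Y$, let $\tau(Y)$ and $\rho(Y)$ be the first times that $|Y_k|$ exceeds $R$ and $n$, respectively. Let $\bar X_0$ have the law of $X_0$, and define
$$\bar X_{k+1}=\Phi(\bar X_k,\bar s_k,\xi_{k+1}),\qquad\bar s_k^2=1+\mathbb E[\bar X_k^2;\bar\tau>k],$$
where $\bar\tau=\tau(\bar X)$. Put $\bar\rho=\rho(\bar X)$ and
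$$q_l=\mathbb P(\bar\rho\le n).$$
Taking $y=s'=0$ in (S.4) gives $\bar s_{k+1}^2\le(1+C\Delta)\bar s_k^2$. Hence $\bar s_k\le S-1$ for a constant $S$ that does not depend on $\delta$.

A *controlled chain* has $Y_0$ distributed as $X_0$ and $Y_{k+1}=\Phi(Y_k,s_k',\xi_{k+1})$, with adapted $s_k'\in[1,S]$. The reference chain is one example.

**Lemma S.2.** *For a controlled chain, with $\tau=\tau(Y)$ and $u_k=\sqrt\Delta Y_k$,*
$$\mathbb E|Y_{k\wedge\tau}|^r\le C,\qquad \mathbb P(\tau\le\bar n)+\mathbb E[|u_\tau|^{r+2};\tau\le\bar n]\le C\Delta^p.$$

*Proof.* Let $q\ge4$, $|u|\le1$ and $s\in[1,S]$. The increment $\Phi(x,s,\xi)-x$ has first three moments $\Delta a$, $\Delta b^2+\Delta^2a^2$ and $3\Delta^2ab^2+\Delta^3a^3$. Its modulus is at most $C\sqrt\Delta(1+x^2)(1+|\xi|)$. Taylor's formula with fourth-order remainder gives
$$\frac{\mathbb E|\Phi|^q-|x|^q}\Delta=\frac q2\{\kappa(q-1)-2\lambda\}|x|^{q+2}+O(1+|x|^q+u^2|x|^{q+2}).\tag{S.5}$$
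In (Q), the expression in braces is $q-r$.

Let $V(x)=1+|x|^r(1-|u|+u^2)$, so that $V\ge\frac34|x|^r\max(1,u^2)$. Apply (S.5) with $q=r,r+1,r+2$. The resulting coefficient of $|x|^{r+2}$ is at most $-\frac{r+1}2|u|+Cu^2$ in (Q), and at most $-\lambda r+C|u|$ in (G). For small $\delta$, therefore,
$$\mathbb EV(\Phi)\le(1+C\Delta)V(x),\qquad|x|\le R.\tag{S.6}$$
Thus $\mathbb EV(Y_{k\wedge\tau})\le C$, which gives all the claims. ∎

The next lemma is a version of the double-exponential growth found by Hutzenthaler et al. (2011). It needs no upper bound on the noise.

**Lemma S.3.** *Let $Y_{k+1}=\Phi(Y_k,s_k',\xi_{k+1})$ with any adapted $s_k'\ge1$, and let $A$ exceed a sufficiently large constant. If $|u_k|\ge A$ at a stopping time $k$, then, with conditional probability at least $1-C/A$, we have $|u_{k+j}|\ge A^{2^j}$ for all $j\ge0$.*

*Proof.* Conditionally, $u_{k+1}$ is Gaussian with a mean $\mu$ satisfying $|\mu|\ge\lambda|u_k|^3/2$. Whatever its variance, its density on $[-|\mu|/2,|\mu|/2]$ is at most $C/|\mu|$. Hence $\mathbb P(|u_{k+1}|<u_k^2\mid\mathcal F_k)\le C/|u_k|$. Iterate and sum the bounds $CA^{-2^j}$. ∎

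**Lemma S.4.** *In both settings:*

*(a) every controlled chain satisfies $\mathbb P(\rho(Y)\le\bar n)\le C\omega_l$;*

*(b) $\mathbb P(\bar\rho\le n/2)\ge c\omega_l$;*

*(c) $\mathbb P(n-l^2<\bar\rho\le n)=o(\omega_l)$, uniformly in $\theta$.*

*Proof.* Steps 1 and 2 treat (Q), where (a) follows from Lemma S.2. Step 3 treats (G).

**Step 1: Lower Bound in (Q).** Put $U(x)=|x|^r(1+|u|)-|x|^{r-1}$. By (S.5), for small $\delta$,
$$\mathbb EU(\Phi)-U(x)\ge\Delta(|x|^{r+1}-C),\qquad|x|\le R.\tag{S.7}$$
For $k\le n/4$, let $t_k=\frac14-k\Delta$ and $\psi_k(x)=t_k^{r+1}U(x)-C_1t_k$. We have $t_k^{r+1}-t_{k+1}^{r+1}\le C\Delta(t_{k+1}^r+\Delta^r)$, and $|U|\le C(1+|x|^r)$ on $[-R,R]$. On that interval, a large $C_1$ therefore gives
$$\mathbb E\psi_{k+1}(\Phi)-\psi_k(x)\ge\Delta\big\{(t_{k+1}|x|)^{r+1}-C(t_{k+1}|x|)^r-C+C_1\big\}\ge0.$$

Choose a constant $x_1>|x_0|$ such that $\psi_k(x)\ge1$ whenever $k\le n/8$ and $|x|\ge x_1$. Let $\sigma$ be the first time that $|\bar X_k|\ge x_1$. Apply optional stopping between $\sigma$ and $\bar\tau\wedge(n/4)$ on the event $\{\sigma\le n/8\}$. Since $\psi_{n/4}=0$, Hölder's inequality and Lemma S.2 give
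$$\mathbb P(\sigma\le n/8)\le C\Delta^{-p}\,\mathbb E[|u_{\bar\tau}|^{r+1};\bar\tau<n/4]\le C\{\Delta^{-p}\,\mathbb P(\bar\tau<n/4)\}^{1/(r+2)}.\tag{S.8}$$

We next bound the left side below. For $|x|<x_1$ and $z>0$, the Gaussian moment formula gives
$$e^{\Delta\mu_z}\le\frac{\mathbb E\cosh(z\Phi)}{\cosh(zx)}\le e^{C_z\Delta},\qquad\mu_z=\tfrac12z^2-Cz.$$
Fix $z$ with $e^{-\mu_z/8}\cosh(zx_1)\le\frac12$. The lower inequality and optional stopping give $\mathbb E[\cosh(z\bar X_\sigma);\sigma\le n/8]\ge\frac12$. The upper inequality, applied with $2z$, bounds the corresponding second moment. Cauchy–Schwarz yields $\mathbb P(\sigma\le n/8)\ge c$.

By (S.8), $\mathbb P(\bar\tau<n/4)\ge c\Delta^p$. The conditional standard deviation of $u_{\bar\tau+1}$ is at least $\delta^2$, so its modulus exceeds a fixed large $A$ with probability at least $c$. By Lemma S.3, explosion follows within $l$ more steps with probability at least $\frac12$. This proves (b).

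**Step 2: Late Explosions in (Q).** We use a discrete form of coupling by change of measure (Arnaudon et al., 2006). Lemma S.2 gives
$$\bar s_{k+1}^2-\bar s_k^2=\mathbb E[\bar X_{k+1}^2-\bar X_k^2;\bar\tau>k]-\mathbb E[\bar X_{k+1}^2;\bar\tau=k+1]=O(\Delta),$$
and also $\mathbb E(\bar X_{j\wedge\bar\tau}-x_0)^2\le Cj\Delta$. Put $J=\lfloor n^{1/4}\rfloor$, $k_0=\lceil\sqrt n\rceil$ and
$$B_k=\{|\bar X_i|\le n\text{ for }k-J\le i<k,\ |\bar X_k|>n\}\supset\{\bar\rho=k\}.$$

Fix $k\in[n/2,n]$. The events $B_{k+1},\dots,B_{k+J}$ are disjoint. By (a), some $j\in\{1,\dots,J\}$ has $\mathbb P(B_{k+j})\le C\Delta^{p+1/4}$. With probability at least $\frac12$, $|\bar X_j-x_0|\le C\Delta^{3/8}$. So there is a number $h$ with $|h|\le C\Delta^{3/8}$ and
$$\mathbb P(B_{k+j}\mid\bar X_j=x_0+h)\le C\Delta^{p+1/4}.$$

Under this conditioning, let $Y_i=\bar X_{j+i}-h(1-i/k_0)_+$. Both $Y$ and the original chain $\bar X$ start at $x_0$ and have Gaussian transitions. Compare their transitions at step $i$ from the same state $y$, using $b(y,s)\ge(1+y^2)/2$. The standardized difference of the means and the relative difference of the standard deviations are at most
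$$\eta_i=C|h|\mathbf 1_{i<k_0}+CJ\Delta,\qquad\text{and}\qquad\sum_{i<k}\eta_i^2\le C\Delta^{1/4}.$$

Fix $m>1$. The $m$th moment of a one-step likelihood ratio is a smooth function of these two discrepancies near zero, where it attains its minimum $1$. It is therefore at most $e^{C_m\eta_i^2}$. By successive conditioning, the density of the law of $\bar X_{0:k}$ with respect to that of $Y_{0:k}$ has bounded $m$th moment.

Since $Y_i=\bar X_{j+i}$ for $i\ge k_0$, and $k-J\ge k_0$, Hölder's inequality gives, for a large fixed $m$,
$$\mathbb P(B_k)\le C\Delta^{(p+1/4)(1-1/m)}\le C\Delta^{p+1/5}.$$
Summing over $l^2$ values of $k$ proves (c).

**Step 3: Setting (G).** As in Hutzenthaler et al. (2013), the instability threshold of the deterministic Euler map is decisive. Put $f(u)=u-\lambda u^3$ and $u_c=\sqrt{2/\lambda}$. We have $|f(u)|\le|u|$ for $|u|\le u_c$, and $|f|$ has value $u_c$ and slope $5$ at $u_c$. Hence, for some $\eta>0$,
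$$u_c-|f(u)|\ge2\min(u_c-|u|,\eta)\ \ \text{if }|u|\le u_c,\qquad|f(u)|-u_c\ge5(|u|-u_c)\ \ \text{if }|u|\ge u_c.$$
A controlled chain satisfies $|u_{k+1}-f(u_k)|\le C\Delta(1+|u_k|+|\xi_{k+1}|)$. For $v\ge1$, and from any stopping time, each of the following holds with conditional probability at least $1-Ce^{-cv^2}$.

- (i) If $|u|\le u_c-v\Delta$, the rescaled chain stays in $[-u_c,u_c]$ until time $\bar n$.
- (ii) If $|u|\ge u_c+v\Delta$, the chain explodes within $3l$ steps.

For (i), count steps from the stopping time and put $m_j=\min\{(3/2)^jv\Delta,\eta\}$. If $C\Delta(1+|\xi_{j+1}|)\le m_j/2$ for all $j<\bar n$, induction gives $u_c-|u_j|\ge m_j$. This condition fails with probability at most $Ce^{-cv^2}+C\bar ne^{-cn^2}$. The second term can be absorbed because $v\le u_cn$.

For (ii), the same argument with $m_j=(3/2)^jv\Delta$ gives $|u_j|-u_c\ge m_j$, and $m_{3l}>\sqrt n$.

Now let $v_0=n(u_c-|u_0|)_+$. The standard normal hazard rate at $x\ge0$ is at most $1+x$. Consequently
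$$\mathbb P(v_0\le v)\le e^{Cv}\omega_l,\qquad\mathbb P(|u_0|\ge u_c+v\Delta)\ge c_v\omega_l.$$
The first bound gives $\mathbb Ee^{-cv_0^2}=O(\omega_l)$ for every fixed $c>0$, so (i) implies (a). The second bound and (ii), with a large fixed $v$, imply (b).

For (c), let $\eta_l'=\sup_{\theta,x}\mathbb P(n/2<\bar\rho\le n\mid\bar X_0=x)$. Each step lands outside the band $\{||u|-u_c|<v\Delta\}$ with probability at least $\mathbb P(|\xi|>2v)$. So, with probability tending to one, the chain is outside the band at some time before $l$. At the first such time, (i) or (ii) applies. Thus $\limsup\eta_l'\le Ce^{-cv^2}$ for every $v$, and $\eta_l'\to0$. Finally,
$$\mathbb P(n/2<\bar\rho\le n)\le\mathbb E\min(\eta_l',Ce^{-cv_0^2})\le C\sqrt{\eta_l'}\;\mathbb Ee^{-cv_0^2/2}=o(\omega_l).\qquad∎$$

We now compare the cloud with independent chains by synchronous coupling (Sznitman, 1991). Let $\bar X^i$ be the reference chain with the initial value and noise of $X^i$. Put
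$$\chi=\min\{k:|s_k-\bar s_k|>1\},\qquad\Omega_k=\{\rho>k,\ \chi\ge k\},\qquad\beta=N^{-1}+\Delta^{p-2}.$$
Up to and including time $\chi$, each $X^i$ agrees with the controlled chain driven by $s_k\wedge S$.

**Lemma S.5.** *(a) If $\bar X$ uses the initial value and Brownian increments of the solution $X$ of (2.1), then $\mathbb E(X_{k\Delta}-\bar X_k\mathbf 1_{\bar\tau>k})^2\le C\Delta^{1/2}$.*

*(b) We have*
$$\mathbb E[(s_k-\bar s_k)^2;\Omega_k]+\mathbb E[(X_k^0-\bar X_k^0)^2\wedge1;\Omega_k]\le C\beta,\qquad\mathbb P(\chi<\rho,\ \chi\le\bar n)\le Cn\beta.$$

*Proof.* (a) Let $G_k$ be the event that $|X_{j\Delta}|,|\bar X_j|\le R$ for all $j\le k$. Then $\mathbb P(G_k^c)\le C\Delta^{p-1}$. Put $D_k=\mathbb E[(X_{k\Delta}-\bar X_k)^2;G_k]$. Bounded fourth moments give
$$(s(k\Delta)-\bar s_k)^2\le\mathbb E(X_{k\Delta}-\bar X_k\mathbf 1_{\bar\tau>k})^2\le D_k+C\Delta.$$
Since $r\ge9$, we have $\|X_t-X_{k\Delta}\|_3\le C\sqrt\Delta$ within one step, and so $|s(t)-s(k\Delta)|\le C\sqrt\Delta$. Also
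$$|a(x)-a(y)|^2+|b(x,s)-b(y,s)|^2\le C(1+|x|+|y|)^5|x-y|.$$
By Hölder's inequality, the coefficients of $X$ differ from their values at time $k\Delta$ by terms whose second moments are $O(\Delta^{1/2})$. Separate the drift remainder using $(v+v')^2\le(1+\Delta)v^2+(1+n)v'^2$. The Itô isometry and (S.4) then give
$$D_{k+1}\le(1+C\Delta)D_k+C\Delta(s(k\Delta)-\bar s_k)^2+C\Delta^{3/2}.$$
Since $D_0=0$, Gronwall's lemma proves (a).

(b) Put $e_k=\mathbb E[(s_k-\bar s_k)^2;\Omega_k]$, $\tau_i=\tau(X^i)\wedge\tau(\bar X^i)$ and $D_k^i=\mathbb E[(X_k^i-\bar X_k^i)^2;\Omega_k,\tau_i>k]$. By (S.4) and Lemma S.2,
$$D_{k+1}^i\le(1+C\Delta)D_k^i+2\Delta e_k,\qquad\mathbb P(\Omega_k,\tau_i\le k)\le C\Delta^p.$$
Let $\hat s_k^2=1+N^{-1}\sum_{i=1}^N(\bar X_k^i)^2\mathbf 1_{\tau(\bar X^i)>k}$. Independence gives $\mathbb E(\hat s_k-\bar s_k)^2\le C/N$. Moreover,
$$(s_k-\hat s_k)^2\le\frac1N\sum_{i=1}^N\big(X_k^i-\bar X_k^i\mathbf 1_{\tau(\bar X^i)>k}\big)^2,$$
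and each summand is at most $4n^2$ on $\Omega_k$. By exchangeability, $e_k\le2D_k^1+C\beta$. Gronwall's lemma gives $e_k,D_k^i\le C\beta$, which proves the first claim. The second follows from $\mathbb P(\chi=k<\rho)\le e_k$. ∎

The last lemma shows that explosions are nearly independent. The sensitivity of the survival probability to the common noise level grows only logarithmically in $N$.

**Lemma S.6.** *Let $q=\mathbb P(\bar\rho\le k)$ and $1\le N'\le N$. Then*
$$\mathbb P(\rho>k)-(1-q)^{N'}\le Cn\sqrt\beta\,\log(eN').$$
*For $N'=N$, the same bound holds for the absolute value.*

*Proof.* Put
$$h_j(x)=\mathbb P\Big(\max_{j\le i\le k}|\bar X_i|>n\Bigm|\bar X_j=x\Big),\qquad\Pi_j=\prod_{i=1}^{N'}\{1-h_j(X_j^i)\}.$$
Then $\mathbb E\Pi_0=(1-q)^{N'}$. Let $\sigma=\rho\wedge\chi\wedge k$. On $\{j<\sigma\}$, conditional independence gives $\mathbb E[\Pi_{j+1}\mid\mathcal F_j]=F(s_j)$, while $\Pi_j=F(\bar s_j)$. Here
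$$F(s)=\prod_{i=1}^{N'}\{1-z_i(s)\},\qquad z_i(s)=\mathbb E_\xi\,h_{j+1}\big(\Phi(X_j^i,s,\xi)\big).$$

For $s\ge1$ we have $0\le\partial_s\log b\le1$. Differentiate the Gaussian density and split the expectation at $\xi^2=4\log(eN')$. This gives
$$|z_i'(s)|\le\mathbb E_\xi\big[h_{j+1}(\Phi)\,|\xi^2-1|\big]\le4\log(eN')\,z_i(s)+C/N'.$$
Since $\sum_iz_i\prod_{i'\ne i}(1-z_{i'})\le1$, we obtain $|F'|\le C\log(eN')$. As $\{j<\sigma\}\subset\Omega_j$, Lemma S.5(b) yields
$$|\mathbb E\Pi_\sigma-\mathbb E\Pi_0|\le Cn\sqrt\beta\,\log(eN').$$

The event $\{\chi<\rho,\chi\le\bar n\}$ has probability at most $Cn\beta\le Cn\sqrt\beta$. Outside it, $\rho>k$ implies $\Pi_\sigma=1$. If $N'=N$, then outside it $\rho\le k$ also implies $\Pi_\sigma=0$. Both claims follow. ∎

*Proof of Proposition S.1.* Lemma S.4 gives $q_l\asymp\omega_l$. Parts 1 and 2 are trivial for bounded $l$, so take $l$ large until Step 4. Write $\mathcal G=\prod_tg_\theta(X_{tn}^0,y_t)$.

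**Step 1: Surviving Clouds.** Define $\bar{\mathcal G}$ in the same way from $\bar X^0$. It is independent of the cloud, and $|\mathbb E\bar{\mathcal G}-Z|\le C\Delta^{1/4}$ by Lemmas S.2 and S.5(a). Lemma S.5(b) gives $\mathbb E[|\mathcal G-\bar{\mathcal G}|;\rho>nT]\le C(\sqrt\beta+n\beta)$. Since $N^{-1/2}\le\Delta+n/N$,
$$\big|\mathbb E[\mathcal G;\rho>nT]-Z\,\mathbb P(\rho>nT)\big|\le C(\Delta^{1/4}+n/N).\tag{S.9}$$
A union bound with Lemmas S.4(a) and S.5(b) gives $\mathbb P(\rho\le nT)\le C(N\omega_l+n\beta)$. This proves part 1.

**Step 2: Corrupted Clouds.** We may assume $N\omega_l\ge1$, so that $\beta\le C\Delta^{p-2}$. Apply Lemma S.6 with $k=n/2$ and $N'=\min(N,\lceil n/\omega_l\rceil)$. Its error is $O(l\Delta^{1/4})$ in (Q). In (G), where $\log(1/\omega_l)=O(n)$ and $p=7$, its error is $O(\Delta^{1/2})$. By Lemma S.4(b),
$$\mathbb P(\rho>n/2)\le e^{-cN\omega_l}+C\Delta^{1/5}.\tag{S.10}$$

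Let $B=\{s_{tn-1}\ge n^2\text{ for }t=1,\dots,T\}$. When $s_{tn-1}\ge n^2$, the conditional standard deviation of $X_{tn}^0$ is at least $n^{3/2}$. Then $|X_{tn}^0|\le\sqrt n$ has conditional probability at most $C\Delta$. By (B2),
$$\mathbb E[|\mathcal G-Z_\infty|;B]\le C\sqrt\Delta.\tag{S.11}$$

Suppose first that $N\le e^{n^4}$. At time $\rho$, some particle has $|u|>\sqrt n$. If $\rho\le n-l^2$ and this particle grows as in Lemma S.3, then $s_{tn-1}^2\ge2^{2^{l^2}}/N\ge n^4$ for every $t$. Hence, for all $N\le e^{n^4}$,
$$\mathbb P(\rho\le n-l^2,\ B^c)\le C\sqrt\Delta.\tag{S.12}$$
Part 2 follows from (S.10)–(S.12) in this case.

Now suppose that $N>e^{n^4}$. Given $\mathcal F_0$, the events $\{|X_1^i|>n\}$ are independent, each with probability at least $\mathbb P(|\xi|>n^{3/2})\ge e^{-n^3}$. By Chebyshev's inequality, at least $Ne^{-n^3}/2$ of them occur, except with probability at most $\Delta$. By Lemma S.3 and Markov's inequality, at least half of these particles keep growing, except with probability $C\sqrt\Delta$. In that case $s_{tn-1}^2\ge\frac14e^{-n^3}2^{2^{n-1}}\ge n^4$. So $\mathbb P(B^c)\le C\sqrt\Delta$, and (S.10)–(S.11) again give part 2.

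**Step 3: The Critical Range.** If $N\omega_l\in[1/A,A]$, then $n/N\to0$, $N\le e^{n^4}$, and the error in Lemma S.6 with $N'=N$ tends to zero. Apply that lemma at $k=n$ and $k=n-l^2$. With Lemma S.4(c), this gives
$$\mathbb P(\rho>n)=e^{-Nq_l}+o(1),\qquad\mathbb P(n-l^2<\rho\le n)=o(1).$$
For $T=1$, use (S.9) on $\{\rho>n\}$ and (S.11)–(S.12) on $\{\rho\le n-l^2\}$. This proves part 3.

**Step 4: A Fixed Level.** Each $X_k^i$ is a continuous function of $(s_0,\dots,s_{k-1})$ and $(X_0^i,\xi_1^i,\dots,\xi_k^i)$. When the first group lies in a compact set, this function is polynomially bounded in the second. The uniform law of large numbers and induction on $k$ show that each $s_k$ converges almost surely to a finite constant as $N\to\infty$. Hence $X_k^0$ converges almost surely, and bounded convergence proves part 4. ∎
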